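# Consistent and Inconsistent Infinite-Width Limits of Neural Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Golikov (2020) showed that power-law scalings of a one hidden layer classifier lead to 13 dynamically stable infinite-width limits. Stability concerns a fixed number of SGD steps. We ask which limits learn when training continues forever, at a constant learning rate, on fresh samples labelled without noise by a teacher network. Exactly six do, and all six have constant kernels. Every limit with evolving kernels keeps a positive risk on some such task, however small the learning rate is. For the mean-field limit, its initialization-corrected version, and nets of every finite width, the expected test loss has a floor whenever the decision boundary is not contained in a hyperplane. The sym-default limit makes linearly many mistakes on a simple teacher of finite width. On the same task, the test error of ordinary SGD almost surely fails to converge to zero at every width.

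## 1 Introduction

Wide networks are usually studied through the neural tangent kernel (NTK) limit [2] or the mean-field (MF) limit [3]. Golikov [1] placed both in one family. Let the output initialization scale as $d^{q_\sigma}$ and the normalized learning rates as $d^{\tilde q}$, where $d$ is the width. The dynamically stable scalings lie in the band $-1/2\le q_\sigma+\tilde q\le0$ and give 13 limit models. Kernels evolve on the upper edge of the band and stay constant elsewhere. Logits diverge, stay finite, or vanish according to the sign of $2q_\sigma+\tilde q+1$.

In [1], stability is interpreted as saying that the model learns. We test this in the long run, on data that the architecture can classify perfectly. One might expect evolving kernels to help, but they turn out to be an obstruction (Table 1).

| Logits | Constant kernels | Evolving kernels |
|---|---|---|
| divergent | 4 limits: error $\to0$ | 3 limits, including sym-default: error $\ge c(\eta)$ |
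| finite | 2 limits, including NTK: loss $\to0$ | MF: loss $\ge c\eta^2$ |
| vanishing | 2 limits: error $\ge c$ | 1 limit: error $\ge c\eta$ |

**Table 1.** Long-run averages of the expected test risk, where $\eta$ is the step size of a single neuron. Convergence to zero holds for every teacher. All the lower bounds hold on one and the same task.

Our contributions are as follows.

1. We decide, for each of the 13 limits, whether it learns every noiseless teacher.
2. We prove a floor for the expected test loss that holds for every non-flat decision boundary, uniformly over widths and initializations. It also applies to the initialization-corrected mean-field (IC-MF) limit of [1].
3. We prove that the evolving-kernel limits with divergent logits, including the one given by He initialization with width-independent learning rates, can have a positive mistake rate.
4. We show that for finite-width nets under ordinary SGD the failure occurs in almost every run.

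## 2 Training a one hidden layer net on noiseless data

Let the activation $\phi$ have all difference quotients in $[\alpha,1]$, where $0<\alpha<1$. Let $\phi'$ be a version of its derivative with values in $[\alpha,1]$. The leaky softplus $\ln(1+e^z)-\alpha\ln(1+e^{-z})$ of [1] is an example. We call two activations *centered*: the leaky softplus minus its value at zero, and the leaky ReLU. Both have the form
$$\phi(z)=\tfrac{1+\alpha}{2}z+\chi(z),$$
where $\chi$ is even, convex, strictly increasing on $[0,\infty)$, and $\chi(0)=0$.

Inputs lie in the shell $X=\{x\in\mathbb R^n:1/2<|x|<1\}$, $n\ge2$, and their density is between two positive constants. The label is $y(x)=\operatorname{sign}f^*(x)$. The *teacher* is $f^*(x)=\int a\phi(w^Tx)\,d\mu^*$, where $\mu^*$ is a probability measure with a finite second moment, and $f^*\ne0$ almost everywhere. We write $\mathcal D$ for the data distribution.

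**Finite widths and evolving kernels.** A *state* is a probability measure $\mu$ of neurons $(a,w)$ with a finite second moment. Write $\langle\cdot\rangle$ for the average over $\mu$, and $F(x)=\langle a\phi(w^Tx)\rangle$. One step draws fresh samples $x_a,x_w$ and moves every neuron to
$$a^+=a+h_a\phi(w^Tx_a),\qquad w^+=w+h_w\,a\,\phi'(w^Tx_w)\,x_w,\qquad h_{a/w}=\eta\,y(x_{a/w})\,g(x_{a/w}).\tag{1}$$
Sampling is *independent* if $x_a$ and $x_w$ are independent, as in [1]. It is *shared* if $x_a=x_w$, as in ordinary SGD. The size of the loss gradient is
$$g(x)=\begin{cases}1/(1+e^{y(x)f(x)})&\text{for finite logits},\\ [\,y(x)f(x)\le0\,]&\text{for divergent logits},\\ 1/2&\text{for vanishing logits}.\end{cases}\tag{2}$$
For finite logits $f=f_0+sF$, with a scale $s>0$ and a frozen offset $f_0$. In the other two cases $f=F$. We count a zero logit as a mistake, since otherwise the zero function would never be updated.

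A net of width $d$ is the case of an empirical measure $\mu$, finite logits, and $f_0=0$. In the notation of [1], take $a=\hat a\sqrt{\hat\eta_w/\hat\eta_a}$; then
$$\eta=\sigma\sqrt{\hat\eta_a\hat\eta_w}\ \propto\ d^{\,q_\sigma+\tilde q}.$$
The five limits with evolving kernels also have the form (1)–(2), as does the "default" limit, whose logits diverge [1, App. C.2, D]. So does the IC-MF limit, in which $f_0$ is a Gaussian process [1, App. E]. **We assume $0<\eta\le\alpha/2$ throughout.**

**Constant kernels.** The other eight limits evolve by
$$f^+=f+y(x_a)g(x_a)K_a(\cdot,x_a)+y(x_w)g(x_w)K_w(\cdot,x_w),\tag{3}$$
with $g$ as in (2) [1, App. C.1]. Here, with $w\sim\mathcal N(0,I)$,
$$K_a(x,x')=c_a\,\mathbb E\,\phi(w^Tx)\phi(w^Tx'),\qquad K_w(x,x')=c_w\,x^Tx'\,\mathbb E\,\phi'(w^Tx)\phi'(w^Tx').$$
The constants $c_a,c_w>0$ absorb the learning rates and are arbitrary. The initial function is zero or a centered Gaussian process with covariance proportional to $K_a$.

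Some limits in [1] use a different $g\in[0,1]$ on their very first step. For those, we start counting after that step.

**Risk.** Let $\ell(u)=\ln(1+e^{-u})$. The test loss and test error after $k$ steps are
$$\mathcal L_k=\mathbb E_x\,\ell(yf^{(k)}),\qquad\mathcal E_k=\mathbb P_x(yf^{(k)}\le0).$$
The risk $R_k$ is $\mathcal L_k$ when logits are finite. Otherwise only the signs of logits are meaningful, and $R_k=\mathcal E_k$. A model is *consistent* if, for every $\mathcal D$ as above,
$$\bar R_T=\frac1T\sum_{k<T}\mathbb E R_k\longrightarrow0 .$$

Let $\Gamma$ be the regular part of the decision boundary. It consists of the zeros of $f^*$ in $X$ near which $f^*$ is $C^1$ with a nonzero gradient.

**Condition 1 (non-flat boundary).** *$\Gamma$ is not contained in an affine hyperplane.*

**Condition 2 (even labels, curved boundary).** *The activation is centered, $y(-x)=y(x)$, and for all nonzero $u,v\in\mathbb R^n$ there is $z\in\Gamma$ with $u^Tz\ne0$ and $v^T\nabla f^*(z)\ne0$.*

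Condition 2 implies Condition 1, since it fails for $v$ parallel to a hyperplane containing $\Gamma$. Appendix A verifies Condition 2 for $n\ge3$ and two teachers. The first has $2n$ neurons:
$$f^*(x)=\chi(x_1)-\chi(x_2)-\dots-\chi(x_n).\tag{4}$$
The second is the *quadric teacher*, with labels $\operatorname{sign}(x^TMx)$ for a symmetric, invertible, traceless matrix $M$.

Unless stated otherwise, positive constants $c,C$ depend only on $\mathcal D$ and $\phi$.

## 3 Long-run behavior of limit models and finite-width nets

**Theorem.** *Take the centered leaky softplus, $n\ge4$, and independent sampling. Exactly six of the 13 limits are consistent: those with constant kernels and non-vanishing logits. There is a single distribution, labelled by the teacher (4), on which $\liminf\bar R_T>0$ for the other seven limits, for the default and IC-MF limits, and for every net of finite width.*

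The theorem follows from Propositions 1–3 below. All proofs are in Appendix B.

### 3.1 Constant kernels

**Proposition 1.** *Consider (3) with either sampling.*

1. *With finite or divergent logits, the model is consistent. For a centered activation and the quadric teacher, $\bar R_T=O(T^{-1/3})$.*
2. *With vanishing logits and Condition 2, there is an input density for which $\mathcal E_k$ converges almost surely to a positive constant.*

This is the easy direction, and part 1 uses a standard argument. Logits can grow without bound while each update has bounded size, so no decay of the learning rate is needed.

### 3.2 Finite logits: MF, IC-MF and finite widths

**Proposition 2.** *Assume Condition 1, and consider (1) with finite logits and either sampling.*

1. *Let $f_0$ be bounded by $B$ and $B$-Lipschitz. There is $c=c(\mathcal D,\phi,B)>0$ such that, for every scale $s$ and every state,*
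$$\mathbb E\big[\mathcal L_k+\mathcal L_{k+1}\mid\mu^{(k)}\big]\ge c\,\eta^2 .$$
2. *For the leaky ReLU and $f_0=0$, let $N_T=s\langle a^2+|w|^2\rangle$ at step $T$. Then*
$$\bar R_T\ge c\,\eta-\frac{\mathbb EN_T}{5\eta T}.$$

The first bound comes from a cancellation. Suppose the squared weight norm, in the units of the logits, is $N$. The logits then have slope $O(N)$, so a fraction of at least $c/N$ of the samples has a gradient of order one. The kernel, however, also grows like $N$. One such sample shifts nearby logits by about $\eta N$, and this creates a loss of order at least $\eta^2N$. The factors $1/N$ and $N$ cancel. Condition 1 ensures that the hidden features cannot all vanish on the boundary.

Part 1 concerns a single step, so it also applies to a schedule $\eta_k\le\alpha/2$: the expected loss can tend to zero only if $\eta_k\to0$. Part 2 raises the floor to order $\eta$ whenever $\mathbb EN_T=o(T)$.

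### 3.3 Divergent and vanishing logits: sym-default and its neighbors

**Proposition 3.** *Assume Condition 2 and $n\ge4$, and consider (1) with independent sampling.*

1. *With vanishing logits, $\mathbb E\,\mathcal E_k\ge c\eta$ for all $k\ge1$.*
2. *With divergent logits, there is $c(\eta)>0$ such that $\liminf\bar R_T\ge c(\eta)$ from every initial state with positive error.*

Part 2 needs more than a one-step estimate. The model is updated only on mistakes, so a state with error $\delta$ survives for about $1/\delta$ steps. Rare lucky states could therefore occupy almost all of the time. We show that they are entered at a rate $O(\delta^{11/10})$, which is too low for that. The proof tracks the odd part of the network. This is a linear function, and it must nearly vanish when the error is small.

### 3.4 Ordinary SGD

A bound in expectation might be caused by rare runs. The next statement holds for almost every run.

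**Proposition 4.** *Assume Condition 2, and consider (1) with shared sampling and $f_0=0$.*

1. *Every step, with sample $x^{(k)}$, satisfies $\mathcal E_k+\mathcal E_{k+1}\ge c\,\eta\,g(x^{(k)})$. With finite logits, from every initial state,*
$$\limsup_{k\to\infty}\mathcal E_k\ge c\,\eta\quad\text{almost surely.}$$
2. *For the leaky ReLU, divergent logits and $\mathcal E_0>0$, the expected number of mistakes in $T$ steps is at least $c\,\eta\,T/\ln T$ for all large $T$.*

For comparison, the consistent constant-kernel limits make $O(T^{2/3})$ expected mistakes on the quadric teacher.

At width $d$, Propositions 2 and 4 give a loss floor of order at least $d^{2(q_\sigma+\tilde q)}$ and recurring errors of order at least $d^{\,q_\sigma+\tilde q}$. These bounds vanish with width exactly when the limit kernel is constant.

## 4 Related work

The limits are those of [1]. Haas et al. [4] give evidence that the regime with divergent logits and evolving features describes standard parameterization at practical learning rates. Their theory concerns a fixed number of steps. Tyurin [5] derives nonlinear perceptron rules from gradient descent at large weights. He proves acceleration on a two-point dataset, and non-convergence from a subspace of initializations on which the weights do not move.

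Constant-step SGD is known to succeed on data with a positive margin. This holds for linear models [6] and for two-layer nets with a fixed output layer [7, 8, 9]. Without a margin, Braun and Imaizumi [10] analyze the learning of Gaussian XOR with both layers trained, using large batches and small steps. Liu et al. [11] derive a loss decay $t^{-1/3}$ from gradient flow on a softmax layer and argue that it is universal. Kühn et al. [12] obtain this decay for both loss and error of a one-layer model under constant-step SGD. Our results show that with two trained layers and a non-flat boundary, the expected loss of constant-step SGD does not decay to zero at all.

Noise floors are classical when the gradient noise is nonzero at a minimizer [13]. Here the labels are deterministic, the infimum of the loss is zero, and the linearized model has no floor.

Several ingredients come from earlier work. The picture of a shrinking layer of active samples appears in [12]. The potential in Proposition 1 is the usual one for perceptrons and SGD [8], with a shift of the comparator in the spirit of [14]. The norm identity in Proposition 2(2) is a fluctuation–dissipation relation in the sense of [15]. The linearity of the odd part of a leaky ReLU net is used in [16] to study implicit bias.

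## 5 Conclusions

Dynamical stability does not imply long-run learning. Among limits with non-vanishing logits, consistency at a constant learning rate holds exactly when the kernel is constant. Finite-width nets are inconsistent too. In this respect the MF and IC-MF limits describe them correctly, and the NTK limit does not.

Our analysis treats one sample per layer per step, and we do not prove matching upper bounds in $\eta$. For finite logits, we bound the average loss and the limit superior of the error, but not the average error. For shared sampling and divergent logits, the mistake bound is a factor $\ln T$ short of linear.

## A Geometry of the decision boundary

**Lemma 1.**

1. *Let $U\subset X$ be a ball centered at $z\in\Gamma$, and let $v_0$ be a unit vector with $v_0^T\nabla f^*(z)>0$. There are $c,t_0>0$, depending also on $U$ and $v_0$, such that for all $t\le t_0$ and all unit $v$ near $v_0$, the set*
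$$P_t=\{x\in U:\ x+tv\in U,\ y(x)=-1,\ y(x+tv)=1\}$$
*has volume at least $ct$.*
2. *Under Condition 2, there are $c_0,t_0>0$ such that for all unit $u,v$ and all $t\le t_0$, the set*
$$\{x\in X:\ x+tv\in X,\ y(x)\ne y(x+tv),\ |u^Tx|\ge c_0\}$$
*has volume at least $c_0t$.*

*Proof.* Shrink $U$ so that $v^T\nabla f^*\ge\gamma>0$ on $U$ for all $v$ near $v_0$. For small $t$, the set $P_t$ contains every point of the half-radius ball at which $-\gamma t<f^*<0$. Since $z$ is a regular zero, these points have volume at least $ct$.

For part 2, fix $(u,v)$ and apply part 1 on a small ball around the point given by Condition 2, replacing $f^*$ by $-f^*$ if needed. This proves the claim near $(u,v)$. Compactness of the set of pairs makes the constants uniform. ∎

**The teacher (4).** It is even and changes sign on the positive orthant of the sphere $|x|=3/4$. Hence it has a zero there with no zero coordinate. The $2^n$ coordinate reflections of this zero lie in $\Gamma$, and their gradients are the reflections of one vector with no zero coordinate.

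At least $2^{n-1}\ge4$ of these gradients are not orthogonal to $v$, and at most two are parallel to $u$. Choose a point whose gradient is neither. Near it, $\Gamma$ is not contained in $u^\perp$, so Condition 2 holds.

**The quadric teacher.** Let $w\sim\mathcal N(0,I)$ and $a=w^TMw$. Conditioning on $Z=w^Tx/|x|$ and using $\operatorname{tr}M=0$ gives
$$f^*(x)=\frac{x^TMx}{|x|^2}\;\mathbb E\big[(Z^2-1)\chi(|x|Z)\big].$$
The expectation is a covariance of two strictly increasing functions of $|Z|$. It is therefore positive, and it is smooth in $x$.

A quadratic form that vanishes on the null cone of an indefinite form is a multiple of that form. The form $(u^Tz)(v^TMz)$ is nonzero and has rank at most $2<n$. So it does not vanish on the cone $z^TMz=0$, which gives Condition 2. Since $Mx\ne0$ on $\overline X$, we also have $\mathbb P(|f^*|\le t)\le Ct$.

## B Proofs of propositions

### B.1 Proof of Proposition 1

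Let $\psi=(\psi_a,\psi_w)$ be a feature map whose two blocks have kernels $K_a$ and $K_w$. Put $\kappa=\sup_X\|\psi\|^2$. Then $f^{(k)}=f^{(0)}+(\theta_k,\psi)$ with $\theta_0=0$. Under either sampling, the increment of $\theta$ has conditional mean $\mathbb E_x[yg\psi]$ and conditional second moment at most $\kappa\,\mathbb E_xg$.

Fix $\bar\theta$, and put $\bar f=f^{(0)}+(\bar\theta,\psi)$ and $\bar u=y\bar f-\kappa/2$. The conditional mean increment of $\|\theta_k-\bar\theta\|^2$ is at most $2\,\mathbb E_x[g\,(yf^{(k)}-\bar u)]$. For finite logits, convexity gives
$$g(yf-\bar u)\le\ell(\bar u)-\ell(yf).$$
For divergent logits,
$$g(yf-\bar u)\le(1-\bar u)_+-g.$$
Both $\ell(\bar u)$ and $(1-\bar u)_+$ are at most $\ell(\bar u-1)$. Summing over $k$, conditionally on $f^{(0)}$, we get
$$\bar R_T\le\frac{\|\bar\theta\|^2}{2T}+\mathbb E_x\,\ell\big(y\bar f-1-\kappa/2\big).\tag{5}$$

Let $\mathcal H$ be the $L^2(\mathcal D)$-closure of the functions $(\theta,\psi)$. Averaging $\phi(w^Tx)$ over small balls of weights shows that $\mathcal H$ contains every neuron, hence $f^*$. By the Karhunen–Loève expansion it contains $f^{(0)}$ almost surely. Thus $\bar f$ can approximate $Nf^*$ for any $N$.

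Since $\ell$ is Lipschitz and $yf^*>0$ almost everywhere, the last term of (5) can be made arbitrarily small. The choice $\bar\theta=0$ gives an integrable bound, so we may average over $f^{(0)}$ by dominated convergence. This proves consistency.

The quadric teacher itself has the form $(\theta,\psi)$. Take $\bar f=f^{(0)}+Nf^*$. The bound $\mathbb P(|f^*|\le t)\le Ct$ makes (5) of order $N^2/T+(1+\|f^{(0)}\|_\infty^2)/N$. Take expectations and $N=T^{1/3}$.

For part 2, give the positive class probability $p$, and make the density constant on each class. Let $m_\pm$ be the mean of $(K_a+K_w)(\cdot,x')$ over $x'$ in the class $\pm1$. By the law of large numbers in the feature space,
$$f^{(k)}/k\to\tfrac12\big(p\,m_+-(1-p)\,m_-\big)$$
uniformly on $X$, almost surely. The positive class is symmetric, so
$$m_+(x)=\mathbb E_{x',w}\big[c_a\,\chi(w^Tx)\chi(w^Tx')+c_w\,x^Tx'\,\chi'(w^Tx)\chi'(w^Tx')\big].$$
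The mean of the first term is bounded below by a positive constant. The mean of the second is nonnegative: $\chi'$ is odd and nondecreasing, so $\mathbb E_w\,\chi'(w^Tx)\chi'(w^Tx')$ has the sign of $x^Tx'$. For all $p$ close to 1 the limit is positive on all of $X$, and $\mathcal E_k\to1-p$. ∎

### B.2 Proof of Proposition 2

Let $\zeta$ be the zero of $\phi$. Put
$$A=\langle a^2\rangle,\qquad W=\langle|w|^2\rangle+\zeta^2,\qquad S=A+W,\qquad N=sS,$$
and $k(x,z)=\langle\phi(w^Tx)\phi(w^Tz)\rangle$. Then $|k|\le2W$ and $|f|\le B+N$.

If $N\le1$, then $\mathcal L\ge\ell(B+1)$ and part 1 holds. So assume $N\ge1$. Then $f$ is $\Lambda$-Lipschitz with $\Lambda=(B+1)N$. Constants in this proof may depend on $B$.

**Step 1: a piece of boundary where the kernel is large.** Fix affinely independent points $z_1,\dots,z_{n+1}\in\Gamma$. For every $w$,
$$\sum_i\phi(w^Tz_i)^2\ge\alpha^2\sum_i(w^Tz_i-\zeta)^2\ge c\,(|w|^2+\zeta^2).$$
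Hence some $i$ has $\kappa:=k(z_i,z_i)\ge c_1W$. For $x,z\in X$ within distance $r$ of $z_i$, Cauchy–Schwarz gives $|k(x,z)-\kappa|\le3rW$. So there is a ball $U\subset X$ around $z_i$, with a radius independent of the state, such that
$$\tfrac34\kappa\le k(x,z)\le\tfrac54\kappa,\qquad x^Tz\ge\tfrac18\qquad(x,z\in U).\tag{6}$$
Take $v,t_0,P_t$ from Lemma 1(1). Only $n+1$ balls can occur, so the constants are uniform.

**Step 2: samples with a large gradient.** Let $t=t_0/N$ and $x\in P_t$. The margins $yf$ at $x$ and at $x+tv$ sum to $f(x+tv)-f(x)\le(B+1)t_0$. So one of these two points lies in $G=\{x\in U:g(x)\ge c_2\}$, for a suitable $c_2>0$. Therefore
$$\mathbb P(G)\ge c/N.\tag{7}$$

**Step 3: the effect of such a sample.** We have $\phi(w^{+T}z)-\phi(w^Tz)=\xi\,h_w\,a\,x_w^Tz$, with a neuron-dependent factor $\xi\in[\alpha^2,1]$. Hence
$$F^+(z)-F(z)=h_a\,k(x_a,z)+h_w\,x_w^Tz\,\langle\xi a^2\rangle+h_ah_w\,x_w^Tz\,\langle\xi a\,\phi(w^Tx_a)\rangle.\tag{8}$$

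Suppose sampling is shared, the sample $x$ is in $G$, and $z\in U$. Use $\eta|a\phi|\le a^2/2+\phi^2/8$ and (6) to get
$$y(x)\,(F^+-F)(z)\ge\eta\,g(x)\Big(\tfrac34\kappa-\tfrac5{32}\kappa+\tfrac{\alpha^2}{16}A\Big)\ge c\,\eta S.$$

Suppose sampling is independent. If $W\ge A$, require $x_a\in G$ and $g(x_w)\le\gamma$. Otherwise require $x_w\in G$ and $g(x_a)\le\gamma$. One of the first two terms of (8) then has a constant sign on $U$ and size at least $c\eta S$. The other two terms total at most $3\gamma\eta S$.

Fix the constant $\gamma$ so that this is at most half of the main term. If $\mathcal L\ge\gamma/2$, part 1 already holds. Otherwise $g\le\ell(yf)$ and Markov's inequality give $\mathbb P(g\le\gamma)\ge1/2$.

In both cases there is an event of probability at least $c/N$ on which $f^+-f$ has a constant sign on $U$ and size at least $H=c_3\eta N$. Decrease $c_3$ so that $H/(2\Lambda)\le t_0$.

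**Step 4: the cost.** On this event take $t=H/(2\Lambda)$ and $x\in P_t$. If $f^+-f\ge H$ on $U$, then $\ell(u)\ge-u$ gives
$$\ell\big(f(x+tv)\big)+\ell\big(-f^+(x)\big)\ge f^+(x)-f(x+tv)\ge H-\Lambda t=H/2.$$
If $f^+-f\le-H$ on $U$, the same bound holds for $\ell(f^+(x+tv))+\ell(-f(x))$. Integrating over $P_t$ yields
$$\mathcal L+\mathcal L^+\ge c\,tH\ge c\,\eta^2N.$$
Multiplying by the probability $c/N$ proves part 1.

For part 2 we have $\zeta=0$ and $z\phi'(z)=\phi(z)$. Expanding the squares in (1),
$$\mathbb E[N^+-N\mid\mu]=4\eta\,\mathbb E_x[g\,yf]+\eta^2s\,\mathbb E_x\Big[g^2\big(k(x,x)+|x|^2\langle a^2\phi'(w^Tx)^2\rangle\big)\Big].$$
The first term is at least $-4\eta\mathcal L$. If $N\ge1$, the second is at least $c\eta^2$ by (6) and (7). If $N\le1$, then $\eta\mathcal L\ge\eta^2\ell(1)$. So in every state $\mathbb E[N^+-N\mid\mu]\ge c\eta^2-5\eta\mathcal L$. Summing over the steps finishes the proof. ∎

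### B.3 The odd part of the network

Sections B.3–B.5 assume Condition 2 and $f_0=0$. Put
$$A=\langle a^2\rangle,\qquad\beta=\langle aw\rangle,\qquad\Sigma=\langle ww^T\rangle,\qquad\Psi(x)=\langle\phi(w^Tx)\,w\rangle.$$
Then $F(x)-F(-x)=(1+\alpha)\beta^Tx$. Let $\lambda$ and $\bar\lambda$ be the smallest and largest eigenvalues of $\Sigma$. Define
$$b=|\beta|/\sqrt{A\lambda},$$
with $b=\infty$ if $A\lambda=0$.

**Lemma 2.** *Every state satisfies $\mathcal E\ge c\min(1,b)$.*

*Proof.* Let $v$ be a unit eigenvector for $\lambda$. Along $v$, the function $F$ is $\sqrt{A\lambda}$-Lipschitz. Let $u$ be a unit vector with $\beta=|\beta|u$. Take $t=\min(t_0,c_0b)$ and a point $x$ in the set of Lemma 1(2).

Suppose all four points $\pm x$, $\pm(x+tv)$ are classified correctly. Then $F(x)$ and $F(x+tv)$ have opposite signs, so $0<|F(x)|<t\sqrt{A\lambda}$. The same holds for $F(-x)$. Since $F(x)$ and $F(-x)$ have the same sign,
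$$c_0|\beta|\le|F(x)-F(-x)|<t\sqrt{A\lambda}.$$
This contradicts the choice of $t$. So the misclassified set has volume at least $c_0t/4$. ∎

The update (1) gives
$$\beta^+=\beta+h_a\Psi(x_a)+h_w\,m\,x_w,\qquad m=\langle a\,a^+\phi'(w^Tx_w)\rangle\ge\alpha A-|h_a|\sqrt{A\,x_a^T\Sigma x_a}.\tag{9}$$
The bounds on the slope of $\phi$ give $\Psi(0)=0$, $|\Psi|\le\bar\lambda$ on $X$, and
$$(x-x')^T\big(\Psi(x)-\Psi(x')\big)\ge\alpha\,(x-x')^T\Sigma\,(x-x').\tag{10}$$
By the triangle inequality in $L^2(\mu)$, for every unit $v$,
$$\big|\sqrt{A^+}-\sqrt A\big|\le|h_a|\sqrt{x_a^T\Sigma x_a},\qquad\big|\sqrt{v^T\Sigma^+v}-\sqrt{v^T\Sigma v}\big|\le|h_w|\sqrt A\,|v^Tx_w|.\tag{11}$$
In particular, $\sqrt\lambda$ and $\sqrt{\bar\lambda}$ change by at most $\eta\sqrt A$. Since $\eta\le1/2$, it follows that
$$A\le\bar\lambda\ \Rightarrow\ A^+\le9\bar\lambda^+;\qquad\qquad\bar\lambda\le A\ \Rightarrow\ \bar\lambda^+\le9A^+,\quad A^+\le3A,\quad\sqrt{A^+\lambda^+}\le3A.\tag{12}$$

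### B.4 Proof of Proposition 3

Here $h_a,h_w\in\{0,\pm\eta\}$; for vanishing logits, replace $\eta$ by $\eta/2$. We say that a layer *moves* if its $h$ is nonzero. An *update* is a step on which some layer moves.

**Lemma 3.** *Fix a state and $\delta,t>0$.*

1. *The probability that $a$ moves and $b^+\le\delta$ is at most $C(\delta/\eta)^2(1+A/\bar\lambda)$. It is zero if $\bar\lambda=0$.*
2. *Let $A>0$. The probability that only $w$ moves and $|\beta^+|\le tA$ is at most $C(t/\eta)^3$. If $\bar\lambda\le A$, the same bound holds without the word "only".*

*Proof.* (1) Condition on $x_w$. Let $\Pi$ be the projection onto $V=x_w^\perp$. Let $\nu$ and $\bar\nu$ be the smallest and largest eigenvalues of the form $\Sigma$ restricted to $V$. By (11), $\lambda^+\le\nu$ and $A^+\le2(A+\bar\lambda)$. If $\nu=0$, then $b^+=\infty$. Otherwise, by (9), the event implies
$$\big|\Pi\big(\beta\pm\eta\Psi(x_a)\big)\big|\le\varepsilon:=\delta\sqrt{2(A+\bar\lambda)\nu}.$$

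Fix the sign. By (10), two solutions with $x-x'\in V$ satisfy
$$\alpha\eta\,(x-x')^T\Sigma\,(x-x')\le2\varepsilon\,|x-x'|.$$
So in each slice parallel to $V$, the solution set has diameter at most $2\varepsilon/(\alpha\eta\nu)$. On each line along an eigenvector for $\bar\nu$, it has diameter at most $2\varepsilon/(\alpha\eta\bar\nu)$. By Fubini, its probability is at most
$$\frac{C\varepsilon^2}{\eta^2\nu\bar\nu}\le\frac{C\delta^2(A+\bar\lambda)}{\eta^2\bar\nu}.$$
Finally, $\bar\nu\ge\bar\lambda\sin^2\vartheta$, where $\vartheta$ is the angle between $x_w$ and a top eigenvector of $\Sigma$. Since $n\ge4$, we have $\mathbb E\sin^{-2}\vartheta\le C$.

(2) We may assume $t\le\alpha\eta/8$. Condition on $x_a$, and put $\tilde\beta=\beta+h_a\Psi(x_a)$. In both cases (9) gives $m\ge\alpha A/2$, so $|h_wmx_w|\ge\alpha\eta A/4$. The event therefore forces $|\tilde\beta|\ge\alpha\eta A/8$. It also forces $\tilde\beta$ to be within distance $tA$ of the line $\mathbb Rx_w$. So the sine of the angle between $x_w$ and $\tilde\beta$ is at most $8t/(\alpha\eta)$. This has probability at most $C(t/\eta)^{n-1}\le C(t/\eta)^3$. ∎

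**Vanishing logits.** Both layers move on every step. If $A\le\bar\lambda$, apply Lemma 3(1). Otherwise apply (12) and Lemma 3(2) with $t=3\delta$. In both cases $\mathbb P(b^+\le c\eta)\le1/2$ for a small $c$. Lemma 2 gives part 1.

**Divergent logits.** From here on, constants may depend on $\eta$. Subscripts denote time, and step $k$ leads from state $k$ to state $k+1$.

Let $\delta$ be small, and put $J=\lceil2\log_2(1/\delta)\rceil$. Call step $k$ a *$\delta$-entry* if it is an update, $b_{k+1}\le\delta$, and each layer has moved at some step up to and including $k$. We bound the expected number of $\delta$-entries among the first $T$ steps. Each entry has at least one of five types.

*Type I: $a$ moves and $\bar\lambda_k\ge\delta^{3/4}A_k$.* By Lemma 3(1), the expected number is at most $CT\delta^{5/4}$.

*Type II: only $w$ moves and $A_k\ge\delta^{6/5}\lambda_k$.* Here $A_k>0$ because $b_{k+1}<\infty$. By (11),
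$$|\beta_{k+1}|\le\delta\sqrt{A_k}\big(\sqrt{\lambda_k}+\sqrt{A_k}\big)\le2\delta^{2/5}A_k.$$
By Lemma 3(2), the expected number is at most $CT\delta^{6/5}$.

*Type III: step $k$ is the last of $J$ consecutive updates that all move the same single layer.* Given that an update occurs, "only $a$ moves" and "only $w$ moves" are equally likely. So a given step starts such a sequence with probability at most $2^{1-J}$. The expected number is at most $2T\delta^2$.

*Type IV: $a$ moves, $\bar\lambda_k<\delta^{3/4}A_k$, and the entry is not of type III.* Let $j\le k$ be the last step on which $w$ moved. We claim that
$$\bar\lambda_j<A_j,\qquad|\beta_{j+1}|\le12J\delta^{3/4}A_j.\tag{13}$$
If $j=k$, this follows from (12).

If $j<k$, there are fewer than $J$ updates in $(j,k]$, and none of them changes $\Sigma$. Each changes $\sqrt A$ by at most $\delta^{3/8}\sqrt{A_k}$, and changes $\beta$ by at most $\bar\lambda_k$. For small $\delta$, therefore, $A_{j+1}$ and $A_{k+1}$ lie in $[A_k/2,2A_k]$, and
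$$|\beta_{j+1}|\le\delta\sqrt{2A_k\bar\lambda_k}+J\bar\lambda_k\le2J\delta^{3/4}A_k.$$
Also $A_{j+1}>9\bar\lambda_{j+1}$. By (12), this forces $\bar\lambda_j<A_j$, and then $A_j\ge A_{j+1}/3\ge A_k/6$. This proves (13).

By Lemma 3(2), a given step $j$ moves $w$ and satisfies (13) with probability at most $CJ^3\delta^{9/4}$. Each $j$ accounts for at most $J$ entries. The expected number is at most $CTJ^4\delta^{9/4}$.

*Type V: only $w$ moves, $A_k<\delta^{6/5}\lambda_k$, and the entry is not of type III.* Again $A_k>0$. Let $j<k$ be the last step on which $a$ moved. There are fewer than $J$ updates in $(j,k]$, and none of them changes $A$. Each changes $\sqrt\lambda$ by at most $\delta^{3/5}\sqrt{\lambda_k}$, and changes $\beta$ by at most $A_k$. For small $\delta$, therefore, $\lambda_{j+1}$ and $\lambda_{k+1}$ lie in $[\lambda_k/2,2\lambda_k]$, and
$$b_{j+1}\le\frac{\delta\sqrt{2A_k\lambda_k}+JA_k}{\sqrt{A_k\lambda_k/2}}\le3J\delta^{3/5}.$$
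Also $\bar\lambda_{j+1}>9A_{j+1}$, so (12) forces $A_j<\bar\lambda_j$.

By Lemma 3(1), a given step $j$ has these properties with probability at most $CJ^2\delta^{6/5}$. Each $j$ accounts for at most $J$ entries. The expected number is at most $CTJ^3\delta^{6/5}$.

Adding the five bounds, the expected number of $\delta$-entries is at most $CT\delta^{11/10}$ for all small $\delta$.

Letting $\delta,t\to0$ in Lemma 3 shows that almost surely no update produces $b=0$. By Lemma 2, the error stays positive and there are infinitely many updates. Each update moves a given layer with probability at least $1/2$. So the first time $\tau$ by which both layers have moved is almost surely finite, and $\mathbb E\min(\tau,T)=o(T)$.

Every state at a time $i\ge\tau$ with $b_i\in(\delta/2,\delta]$ was produced by a $\delta$-entry. By Lemma 2, such a state is kept for at most $C/\delta$ steps on average. Hence
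$$\mathbb E\,\#\{i\in[\tau,T):\ \delta/2<b_i\le\delta\}\le CT\delta^{1/10}.$$
Sum this over $\delta=\delta_1,\delta_1/2,\dots$, and choose $\delta_1=\delta_1(\eta)$ so small that the sum is at most $T/2$. In expectation, at least $T/2-o(T)$ times then have $b_i>\delta_1$. Lemma 2 gives $\liminf\bar R_T\ge c\,\delta_1/2$. ∎

### B.5 Proof of Proposition 4

Write the sample as $x=r\hat x$ with $|\hat x|=1$, and put $Q=A+\hat x^T\Sigma\hat x$. If $Q=0$, then $b=b^+=\infty$ and the estimates on the error below are immediate. So assume $Q>0$.

By (11), both $\sqrt{A\lambda}$ and $\sqrt{A^+\lambda^+}$ are at most $2Q$. By (9) and (10),
$$y\,\hat x^T(\beta^+-\beta)\ge\eta\,g\,r\,(\alpha-\eta/2)\,Q\ge\alpha\eta\,g\,Q/4.$$
Hence $b+b^+\ge\alpha\eta g/8$. Lemma 2 gives $\mathcal E+\mathcal E^+\ge c\eta g$.

For finite logits, a mistake has $g\ge1/2$. So it suffices to show that there are infinitely many mistakes. On the event that there are finitely many, Lévy's conditional Borel–Cantelli lemma gives $\sum_k\mathcal E_k<\infty$ almost surely. The inequality just proved then gives $\sum_kg(x^{(k)})<\infty$.

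Each step multiplies $\langle a^2+|w|^2\rangle^{1/2}$ by at most $1+\eta g$. So the weights, and hence the logits, stay bounded. But then $g(x^{(k)})$ is bounded away from zero, a contradiction. This proves part 1.

For part 2, both $F$ and $f^*$ are positively homogeneous, so being a mistake depends only on $\hat x$. Given a mistake and its direction, $r$ has a density bounded by $C$. By (9),
$$y\,\hat x^T\beta^+=y\,\hat x^T\beta+\eta rD_1+\eta^2r^2D_2,$$
where $D_1\ge\alpha Q$ and $|D_2|\le Q/2$, and neither depends on $r$. The derivative in $r$ is at least $\alpha\eta Q/2$. Since $b^+\le\delta$ requires $|\hat x^T\beta^+|\le2\delta Q$, Lemma 2 gives
$$\mathbb P(\mathcal E^+\le\delta\mid\mu,\ \text{mistake})\le C\delta/\eta.$$

After a mistake, the waiting time until the next one, truncated at $T\ge2$, therefore has mean at most
$$\mathbb E\min(T,1/\mathcal E^+)\le1+\int_1^T\frac{C\,du}{\eta u}\le\frac{C\ln T}{\eta}.$$
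These waiting times and the initial one cover the first $T$ steps. If $m_T$ is the expected number of mistakes in those steps, we get $T\le1/\mathcal E_0+C\,m_T\ln T/\eta$. ∎

### B.6 Proof of the Theorem

Proposition 1(1) covers the six consistent limits. For the remaining models, take the teacher (4) with the density of Proposition 1(2). That proposition covers the two constant-kernel limits with vanishing logits.

Proposition 2(1) covers the MF limit and all finite widths. The IC-MF offset has a smooth covariance and hence $C^1$ sample paths. For some $B$ it therefore satisfies the hypothesis of Proposition 2(1) with probability at least $1/2$, which covers IC-MF.

Proposition 3 covers the rest, once we check that the error is positive after the exceptional first step. Initially $w\sim\mathcal N(0,I)$, and $a$ is symmetric and independent of $w$, possibly zero. So (9) gives
$$\beta^+=\tfrac{1+\alpha}2\,(h_ax_a+Ah_wx_w).$$
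Almost surely, either $\beta^+\ne0$, or the state is unchanged and $F\equiv0$. In the first case the error is positive by Lemma 2, and in the second it equals 1. ∎
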